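# NON-ITERATIVE BEST APPROXIMATION OF COMPLEX TENSORS: A CONVERSE TO THE ECKART–YOUNG THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** One singular value decomposition gives a best low-rank approximation of a matrix, whereas the known non-iterative algorithms for tensors are suboptimal. The first part of this paper determines when this can be avoided. We consider all irreducible closed algebraic models of complex tensors that are preserved by linear maps on the modes. Algorithms may perform any finite number of arithmetic operations, comparisons, and eigenvalue or singular value decompositions. We prove a dichotomy. Either the model is a rank bound on a single unfolding, or there is a constant $I_0$ such that, on $I\times\cdots\times I$ tensors, every algorithm whose eigenvalue problems have size below $2^{I-I_0}$ misses the best approximation for almost every input. No complexity assumption is used. The second part gives explicit bounds. For rank-$(R,R,R)$ approximation with $3\le R\le I-3$, the size required is $2^{\Theta(R(I-R))}$. For sums of sufficiently many rank-$(1,L,L)$ terms in large dimension, finitely many optimal deflation steps do not suffice either.

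**Key words.** Multilinear rank, low-rank approximation, block term decomposition, Eckart–Young theorem, Galois theory.

**AMS subject classifications.** 15A69, 12F10, 14N07, 65F99.

## 1. Introduction.

Given a tensor $\mathcal X\in\bigotimes_{n=1}^N\mathbb C^{I_n}$ and a closed set $V$ of parsimonious tensors, consider the least-squares problem

$$\delta_V(\mathcal X)\triangleq\min_{\hat{\mathcal X}\in V}\|\mathcal X-\hat{\mathcal X}\|_F^2. \tag{1}$$

When $V$ is defined by a bound $(R_1,\dots,R_N)$ on the multilinear rank (mrank), this is the best low-mrank approximation (LMA) problem. Other common choices come from the canonical polyadic decomposition (CPD), block term decompositions (BTD) and tensor networks.

For matrices, the Eckart–Young theorem solves (1) with one singular value decomposition (SVD). A series of works has pursued a similar procedure for tensors, by combining finitely many SVDs with projections. These include the truncated higher-order SVD [5], its sequential version [18], the rank-one algorithm SeROAP [4], and its generalization SeLRAP by Goulart and Comon [10]. Accuracy improves along this series, but none of the algorithms is optimal. This raises the question of whether some longer combination of SVDs solves (1) exactly, for LMA or for some other notion of tensor rank.

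**1.1. A converse to the Eckart–Young theorem.** Our first contribution answers this question for all irreducible models in the sense of subsection 1.3, in large dimension. We put no bound on the number of steps of an algorithm. We measure only the size of the largest eigenvalue problem that it solves.

If the model bounds the rank of one unfolding, then one SVD suffices. Theorem 10 shows that every other irreducible model requires size at least $2^{I-I_0}$ on $I\times\cdots\times I$ tensors, where $I_0$ depends only on the model. An algorithm of smaller size fails on almost every input. In particular, it fails on almost every tensor close to the model, however weak the noise.

**1.2. Low-mrank approximation and deflation.** Our second contribution concerns the two problems studied in [10]. If each of $d\ge3$ modes is compressed by at least $k$ dimensions, with $k\ge4$ even, the required size is at least $(d-1)^k$. For rank-$(R,R,R)$ approximation of $I\times I\times I$ tensors with $3\le R\le I-3$, we determine its logarithm up to a constant factor.

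We then consider deflation, which [10] uses to fit sums of $R$ rank-$(1,L,L)$ blocks. For $R\ge36L+21$ and large $I$, the best such sum cannot be obtained from finitely many *exact* best one-block approximations, even with the help of arithmetic and eigenvalue problems of size up to $2^I$.

**1.3. Basic definitions and notation.** We assume $N\ge2$ and write $\mathbb N_N=\{1,\dots,N\}$. Tensors regarded as points of a variety are denoted by lowercase letters. For a tuple $\mathbf W=(W_1,\dots,W_N)$ of finite-dimensional complex spaces and $A\subseteq\mathbb N_N$, we put $W_A=\bigotimes_{n\in A}W_n$.

A *model* $V$ assigns to every $\mathbf W$ a nonempty Zariski-closed set $V(\mathbf W)\subseteq W_{\mathbb N_N}$, such that

$$(\varphi_1\otimes\cdots\otimes\varphi_N)\,V(\mathbf W)\subseteq V(\mathbf W')\quad\text{for all linear maps }\varphi_n:W_n\to W'_n.$$

It is determined by the sets $V[I]\triangleq V(\mathbb C^I,\dots,\mathbb C^I)$. It is *irreducible* if every $V(\mathbf W)$ is irreducible. The model $V+V'$ is the closure of the set of sums.

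The closures of the Tucker, CPD, BTD and tensor network formats with fixed ranks are irreducible models. Taking the closure does not change the distance to these formats.

For a nonempty proper subset $A\subset\mathbb N_N$ and $0\le r\le\infty$, the *matrix model* $D_A^r$ consists of the tensors of rank at most $r$ as matrices in $W_A\otimes W_{A^c}$. The zero model and the whole space are included.

**1.4. Paper organization.** Section 2 reviews earlier work and states the two structural theorems that we need. Section 3 defines finite algorithms and develops a method for proving lower bounds. Section 4 proves the dichotomy, and section 5 treats LMA and BTD. Section 6 concludes.

## 2. State of the art.

**2.1. Known obstacles.** Several features of the Eckart–Young theorem fail for tensors. Best approximations of given rank need not exist [6], and they are generally not obtained by truncating a single decomposition [13, 17]. These results exclude particular forms of solution. Best rank-one approximation is also NP-hard [12]. This is a conditional obstacle to worst-case running time, and it does not restrict algorithms with arbitrarily many steps.

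The algebraic degree of nearest-point problems is studied in [8, 14], and it is computed for real rank-one tensors in [9]. A large degree alone does not settle our question. For $I\times I$ matrices of rank $r$ the degree is $\binom Ir$, which can be exponential in $I$, although one SVD of size $I$ solves the problem.

The use of Galois theory to exclude exact algorithms in geometric optimization is due to Bajaj [1]. Our notion of algorithm is essentially the root computation tree of bounded degree that [2] applies to graph drawing.

**2.2. Structure of models.** We use the following special cases of two theorems on polynomial functors.

THEOREM 1 (Draisma [7]). *Every descending chain of models of order $N$ stabilizes.*

THEOREM 2 (shift theorem of [3]). *For every model $V$ there are an integer $h$ and a nonempty Zariski-open set $B\subseteq V[h]$ with the following property. For every $k$, the preimage of $B$ under the coordinate projection $V[h+k]\to V[h]$ is isomorphic, over $B$, to the product of $B$ and an affine space.*

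We shrink $B$ so that it is smooth. Every point of $B$ is then a smooth point of $V[h+k]$, for all $k$.

Theorem 1 implies that every model is a finite union of irreducible ones. Indeed, suppose that $V(\mathbf W)=C_1\cup C_2$ with proper closed subcones $C_i$. Let $V_i$ consist of the tensors of $V$ all of whose images in $V(\mathbf W)$ lie in $C_i$. These are proper submodels. Their union is $V$, because the space of tuples $(\varphi_n)$ is irreducible. By Theorem 1, repeated splitting terminates.

## 3. Finite algorithms.

**3.1. Formulation.** A *finite algorithm of size* $m\ge2$ has a countable set of constants and halts after finitely many steps on every input. A step is one of the following:

1. an arithmetic operation or a complex conjugation;
2. a comparison of real numbers, followed by branching;
3. the extraction of a root of a nonzero polynomial of degree at most $m$ whose coefficients have already been computed.

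This allows linear systems and QR decompositions of any size. It also allows eigenvalue decompositions of order $m$, and SVDs of matrices with at most $m$ rows or at most $m$ columns. Bases of eigenspaces are chosen by elimination and orthogonalization. The algorithms of [4, 5, 10, 18] are of this kind.

An element is *$m$-solvable* over a field $K$ if it lies in the last field of a tower

$$K=K_0\subseteq K_1\subseteq\cdots\subseteq K_l,\qquad [K_i:K_{i-1}]\le m.$$

This property is preserved by field operations, by passing to conjugates over $K$, and by enlarging $K$.

A nonzero polynomial $F\in\mathbb C[z,t]$, where $z$ is a vector of variables, is *$m$-solvable* if all its roots in $t$ are $m$-solvable over $\mathbb C(z)$. A function $f$ on a nonempty open subset of $\mathbb R^a$ or $\mathbb C^a$ is *$m$-solvable* if $F(z,f(z))\equiv0$ for such an $F$. Adding a rational function, or multiplying by one, preserves this property.

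LEMMA 3. *Let $f$ be an $m$-solvable function.*

*(a) If $g(z)=\lim_{s\downarrow0}f(z,s)$ exists on an open set, then $g$ is $m$-solvable.*

*(b) If $f$ is continuous and $\varphi$ is a polynomial map from an open set into the domain of $f$, then $f\circ\varphi$ is $m$-solvable.*

*(c) If $f$ is analytic on a connected domain, then every rational expression in $z$, $f$ and the derivatives of $f$ is $m$-solvable. So are the local holomorphic extensions of these functions.*

*Proof.* (a) Let the $m$-solvable polynomial $F(z,s,t)$ annihilate $f$. Divide it by a power of $s$ so that $F_0=F(z,0,t)\ne0$. Then $F_0$ annihilates $g$.

Extend the $s$-adic valuation $v$ to an algebraic closure of $\mathbb C(z,s)$, and factor $F$ over its roots $\theta$ as

$$F=c\prod_{v(\theta)\ge0}(t-\theta)\prod_{v(\theta)<0}(t/\theta-1).$$

Gauss's lemma gives $v(c)=0$. Hence every root of $F_0$ is the residue of a root of $F$. The degree of a residue field extension is at most the degree of the extension itself. A tower containing $\theta$ thus gives a tower over $\mathbb C(z)$, with steps of degree at most $m$, containing its residue.

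(b) The function $f(\varphi(z)+w)$ is annihilated by $F(\varphi(z)+w,t)$. This polynomial is $m$-solvable, because the coordinates of $\varphi(z)+w$ are algebraically independent. Let the coordinates of $w$ tend to zero one at a time, and apply (a).

(c) Some irreducible factor of $F$ annihilates $f$. All elements of the field $\mathbb C(z,f)$ are $m$-solvable, and implicit differentiation shows that this field contains the derivatives of $f$. Polynomial identities persist under holomorphic extension. ∎

All our lower bounds are reduced to the following classical example.

LEMMA 4. *Let $D\ge5$ and $\beta\ne0$. If the small solution $t(b)$ of*

$$t=b+\beta t^D \tag{2}$$

*is $m$-solvable near $b=0$, then $m\ge D$.*

*Proof.* The polynomial $t-\beta t^D$ has $D-1$ simple critical points with distinct critical values. So the Galois group of (2) over $\mathbb C(b)$ is $S_D$ [16, section 4.4]. Along a tower containing $t(b)$, this group shrinks by an index at most $m$ at each step, and it eventually fixes a root. At some step it ceases to contain $A_D$. Since every proper subgroup of $A_D$ has index at least $D$, we get $m\ge D$. ∎

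We regard $\delta_V$ as a function of the real and imaginary parts of its argument. The polynomial below is a Hermitian version of the distance polynomial of [14].

PROPOSITION 5. *Let $V\subseteq\mathbb C^M$ be an irreducible variety. There is an irreducible polynomial $F_V$ such that*

$$F_V(u,\|u-x\|^2)=0 \tag{3}$$

*whenever $x$ is a smooth point of $V$ and $u-x\perp T_xV$. Moreover, $F_V(u,\delta_V(u))=0$ for all $u$. Let $\mu(V)$ be the least $m\ge2$ for which $F_V$ is $m$-solvable. Then:*

*(a) if $\delta_V$ is $m$-solvable on some open set, then $m\ge\mu(V)$;*

*(b) a finite algorithm of size $m<\mu(V)$ solves (1) only on a set of Lebesgue measure zero.*

*Proof.* Near a smooth point of $V$, the function $\delta_V$ is analytic and semialgebraic. It is therefore annihilated there by an irreducible polynomial $F_V$. This gives (3) on an open subset of the normal bundle of the smooth locus. That bundle is a connected real-analytic manifold, so (3) holds on all of it.

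For almost every $u$, the nearest points are smooth (see also [15]). Indeed, the tangent cone at any $x\in V$ is a complex cone of dimension $\dim V$ [19], and $u-x$ is orthogonal to it when $x$ is nearest to $u$. The inputs with a singular nearest point thus form a semialgebraic set of real dimension at most

$$2\dim\operatorname{Sing}V+2(M-\dim V)<2M.$$

By continuity, $F_V$ annihilates $\delta_V$ everywhere.

For (a), any polynomial that annihilates $\delta_V$ on an open set has zero resultant with $F_V$. It is therefore divisible by $F_V$.

For (b), let $K\subset\mathbb C$ be a countable algebraically closed field, stable under conjugation, that contains the coefficients of $F_V$ and the constants of the algorithm. Almost every input $u$ has real coordinates that are algebraically independent over $K$. Suppose that the algorithm succeeds at one such $u$. Adjoin to $K(\operatorname{Re}u,\operatorname{Im}u)$ each computed number and then its conjugate. This gives a tower with steps of degree at most $m$ that contains $\delta_V(u)$. So $F_V$ has an $m$-solvable root over $K(z)$, hence over $\mathbb C(z)$. By irreducibility all its roots are $m$-solvable, a contradiction. ∎

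**3.2. Local equations.** We now derive from (1) a simpler system with adjustable coefficients.

Let $x_0$ be a smooth point of an irreducible variety $V\subseteq\mathbb C^M$. Take a holomorphic chart $x(y)$ with $x(0)=x_0$ and Jacobian $\mathbf J$ at $0$, such that $\mathbf H=\mathbf J^H\mathbf J$ is real. Let $E_d$ be the space of vectors $\nu$ for which $\nu^H(x(y)-x_0)$ vanishes to order at least $d$ at $0$. Let $\mathcal P_d$ be the space of degree-$d$ Taylor terms of these functions.

Thus $E_1=\mathbb C^M$, and $\mathcal P_1$ contains all linear forms. The other $\mathcal P_d$ are the classical fundamental forms [11]. Fix any $d_0\ge1$, put $\mathcal P=\mathcal P_1+\cdots+\mathcal P_{d_0}$, and let $\overline{\mathcal P}$ be obtained by conjugating coefficients.

LEMMA 6. *For small $p\in\mathcal P$ and $p'\in\overline{\mathcal P}$, the system*

$$\mathbf Hy'=\nabla p(y),\qquad \mathbf Hy=\nabla p'(y') \tag{4}$$

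*has a unique small solution. Its coordinates are $\mu(V)$-solvable functions of $(p,p')$.*

*Proof.* The first assertion follows from the implicit function theorem. For $s>0$ and $\nu_d\in E_d$, set $u=x_0+\sum_ds^{2-d}\nu_d$. Then

$$\frac{\|u-x(sy)\|^2-\|u-x_0\|^2}{s^2}=\left\|\frac{x(sy)-x_0}{s}\right\|^2-2\operatorname{Re}\sum_d\frac{\nu_d^H(x(sy)-x_0)}{s^d}.$$

The right-hand side extends analytically to $s=0$. There it equals $y^H\mathbf Hy-2\operatorname{Re}p(y)$, where $p\in\mathcal P$ corresponds to $\nu=(\nu_d)$. For small $(s,\nu)$ it thus has a unique small critical point $y(s,\nu)$, with an analytic critical value $e(s,\nu)$.

For $s>0$, equation (3) gives

$$F_V\big(u,\|u-x_0\|^2+s^2e(s,\nu)\big)=0.$$

The real coordinates of $u$ are algebraically independent functions of $(s,\nu)$, because $\nu_1$ is unrestricted. Hence $e(s,\nu)$ is $\mu(V)$-solvable, and so is $e(0,\nu)$ by Lemma 3(a).

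The differential of $e(0,\nu)$ with respect to $\nu_1$ is $-2\operatorname{Re}(d\nu_1^H\mathbf Jy)$. By Lemma 3(c), the coordinates of $y(0,\nu)$ and their conjugates are $\mu(V)$-solvable. They satisfy (4) with $y'=\bar y$ and $p'=\bar p$. Holomorphic extension makes $\nu$ and $\bar\nu$ independent variables, and therefore also $p$ and $p'$. Lemma 3(b), applied to a linear choice of these variables in terms of $(p,p')$, completes the proof. ∎

## 4. Classification of models.

We call an irreducible model $V$ *hard* if there is $I_0$ such that $\mu(V[I])\ge2^{I-I_0}$ for all $I$. We exhibit two families of hard models, and then reduce the classification to them.

**4.1. Points of depth at least three.** Let $V\subseteq\bigotimes_n\mathbb C^{I_n}$ be an irreducible variety that is invariant under changes of basis in all modes. Take orthogonal splittings $\mathbb C^{I_n}=U_n\oplus W_n$, and suppose that $x_0\in U_{\mathbb N_N}$ is a smooth point of $V$. Assume that $S=\{n:W_n\ne0\}$ is nonempty. The ambient space is the orthogonal sum of the spaces $U_{A^c}\otimes W_A$ for $A\subseteq S$. Let $\Pi$ be the projection onto the summand with $A=S$.

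The group $G=\prod_n\mathrm{GL}(W_n)$ fixes $x_0$, and the $W_A$ are pairwise non-isomorphic irreducible $G$-modules. The tangent space therefore has the form

$$T=\bigoplus_{A\subseteq S}T_A\otimes W_A,\qquad T_A\subseteq U_{A^c}.$$

Write $V$ locally as a graph $x(y)$ over $T$, with $x(y)-x_0-y\perp T$ and $y=(y_A)$. In orthonormal coordinates, $\mathbf H=\mathbf I$.

Both $T$ and $T^\perp$ are $G$-invariant, so the Taylor terms of $x(y)$ are equivariant. Scaling each $W_n$ shows that every monomial of $\Pi x(y)$ uses each mode of $S$ exactly once. Schur's lemma then gives

$$\Pi x(y)=\sum_\pi c_\pi(y_\emptyset)\big[y_A:A\in\pi\big]. \tag{5}$$

Here $\pi$ runs over the set partitions of $S$. The coefficient $c_\pi(y_\emptyset)$ is a multilinear map from $\prod_{A\in\pi}T_A$ to $U_{S^c}$, holomorphic in $y_\emptyset$. The factors in the spaces $W_A$ are multiplied tensorially.

The *depth* of $x_0$ is the order to which $\Pi|_V$ vanishes at $x_0$. We call the depth *steady* if no nearby point of $V\cap U_{\mathbb N_N}$ has smaller depth. The points $x(y_\emptyset,0)$ lie in $U_{\mathbb N_N}$, by equivariance. So if $x_0$ has steady depth $d<\infty$, then $c_\pi\equiv0$ for $|\pi|<d$, and $c_\pi(0)\ne0$ for some $\pi$ with $d$ parts.

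PROPOSITION 7. *Suppose that $x_0$ has steady depth $d$ with $3\le d<\infty$. If $k\ge4$ is even and $\dim W_n\ge k$ for all $n\in S$, then $\mu(V)\ge(d-1)^k$.*

*Proof.* Choose $\pi=\{A_1,\dots,A_d\}$ and a linear form $\lambda$ such that $c=\lambda\circ c_\pi(0)\ne0$. Let the unit vectors $\phi_i\in T_{A_i}$ maximize $|c|$, and scale $\lambda$ so that $c(\phi_1,\dots,\phi_d)=1$. By maximality, $c$ vanishes when one $\phi_i$ is replaced by a vector orthogonal to it.

Take orthonormal vectors $e_w$, $w\in\mathbb Z/k$, in each $W_n$ with $n\in S$. Let $y_{i,w}$ be the coordinate along $\phi_i\otimes e_w^{\otimes A_i}$, and let $T_0$ be the span of these vectors.

Given $(w_1,\dots,w_d)$, apply to (5) the form $\lambda$ and, in the modes of each $A_i$, the coordinate along $e_{w_i}$. The leading term is an element $q_{w_1\dots w_d}$ of $\mathcal P_d$. At points of $T_0$, its full gradient equals that of $\prod_iy_{i,w_i}$. For the term $\pi$, this follows from the choice of the $\phi_i$. Any other partition with $d$ parts has at least two parts outside $\pi$, so the gradient of its term vanishes on $T_0$.

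Let $q_w$ be the sum of the $d$ forms $q_{w_1\dots w_d}$ in which one index is $w+1$ and the others are $w$. For a small fixed $\alpha>0$ and a small variable $b$, take

$$p=\alpha\sum_{w\text{ even}}q_w,\qquad p'=\alpha\sum_{w\text{ odd}}\bar q_w+b\sum_iy'_{i,0}.$$

Set $y_{i,w}=t_w$ for even $w$, set $y'_{i,w}=t_w$ for odd $w$, and set all other coordinates to zero. The equations of (4) for the zero coordinates hold, since every term of their right-hand sides has a zero factor. The remaining equations are

$$t_{w+1}=\alpha t_w^{d-1}\quad(0\le w<k-1),\qquad t_0=\alpha t_{k-1}^{d-1}+b.$$

They reduce to (2) for $t_0$, with $D=(d-1)^k$. The small root of (2) thus gives the unique small solution of (4). Lemmas 6, 3(b) and 4 yield the bound. ∎

**4.2. Sums of two matrix models.** These models have depth two and need a separate construction.

PROPOSITION 8. *If $A'\notin\{A,A^c\}$, then $V=D_A^1+D_{A'}^1$ is hard.*

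*Proof.* At least three of the four cells cut out by $A$ and $A'$ are nonempty. After taking complements and renumbering, we may assume that $1\in A\setminus A'$, $2\in A'\setminus A$ and $3\notin A\cup A'$.

Let $I\ge9$ and $m=\mu(V[I])$. Restrict the input to a fixed coordinate line in every mode other than $1,2,3$. Orthogonal projection onto these lines preserves $V$. So, by Lemma 3(b), the following function of a third-order tensor $u$ is $m$-solvable:

$$\delta(u)=\min_{\mathbf P,\mathbf Q}\operatorname{Tr}\big\{\mathbf K\,[(\mathbf I-\mathbf P)\otimes(\mathbf I-\mathbf Q)]\big\},\qquad \mathbf K=\sum_{l=1}^Iu_lu_l^H. \tag{6}$$

Here $u_l\in\mathbb C^I\otimes\mathbb C^I$ are the slices of $u$, and $\mathbf P,\mathbf Q$ are orthogonal projectors of rank one.

Number the basis of $\mathbb C^I$ from $0$. We work near the tensor whose only nonzero slices are $e_0\otimes e_1$, $e_0\otimes e_2$, $e_1\otimes e_0$ and $e_2\otimes e_0$. For this tensor the cost is

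$$(1-P_{00})(2-Q_{11}-Q_{22})+(2-P_{11}-P_{22})(1-Q_{00}).$$

It has the unique nondegenerate minimizer $\mathbf P=\mathbf Q=e_0e_0^T$. The minimizer is therefore unique and analytic for nearby inputs.

Keep one slice equal to zero. The mixed second derivative of $\delta$ with respect to this slice and its conjugate is $(\mathbf I-\mathbf P)\otimes(\mathbf I-\mathbf Q)$. Taking a partial trace shows that the entries of $\mathbf P$ are $m$-solvable functions of the other slices.

Now extend holomorphically. Each of the $I-5$ unused slices adds to $\mathbf K$ an arbitrary small matrix of rank one. The projectors become a critical point of the cost in the chart

$$\mathbf P=\begin{bmatrix}1\\f\end{bmatrix}\begin{bmatrix}1-f'^Tf& f'^T\end{bmatrix},\qquad \mathbf Q=\begin{bmatrix}1\\g\end{bmatrix}\begin{bmatrix}1-g'^Tg& g'^T\end{bmatrix},$$

where $f,f',g,g'\in\mathbb C^{I-1}$ are independent. Let $k=I-6$, and read $w\in\{1,\dots,k\}$ cyclically. For small $\alpha>0$, add to $\mathbf K$ the $k+1$ matrices

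$$-2\alpha\,(e_{w+1}\otimes e_0+e_0\otimes e_{w+1})(e_w\otimes e_w)^T,\qquad -2b\,(e_1\otimes e_1)(e_0\otimes e_1+e_1\otimes e_0)^T.$$

Up to terms of degree at least two in $(f',g')$, the cost becomes

$$2f'^Tf+2g'^Tg-2\alpha\sum_wf_wg_w(f'_{w+1}+g'_{w+1})-2b(f'_1+g'_1).$$

It has a critical point with $f'=g'=0$, with $f_w=g_w=t_w$ for $w\le k$, and with all other coordinates zero, provided that

$$t_{w+1}=\alpha t_w^2\quad(1\le w<k),\qquad t_1=\alpha t_k^2+b.$$

By local uniqueness, this is the continuation of the minimizer. Thus $P_{10}=t_1$ solves (2) with $D=2^k$, and Lemma 4 gives $m\ge2^{I-6}$. ∎

**4.3. Removing a term.** The next lemma rests on the idea that a very large component of the input uses up one term of the model. The remaining terms are then left to approximate the rest of the input.

LEMMA 9. *Let $V=D_A^1+V'$, where $V'$ is irreducible and $V$ is not the whole space. There is an irreducible model $Z$ with $V'\subseteq Z\subsetneq V$ and $V=D_A^1+Z$, such that $V$ is hard if $Z$ is hard.*

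*Proof.* For $x\in D_A^1(\mathbf U)$, define the model

$$Z_x(\mathbf W)=\{z\in W_{\mathbb N_N}:x+z\in V(\mathbf U\oplus\mathbf W)\}.$$

It satisfies $V'\subseteq Z_x\subseteq V$. If $x$ is an image of $\tilde x$ under linear maps on the modes, then $Z_{\tilde x}\subseteq Z_x$. Moreover, any two elements $v\otimes w$ and $v'\otimes w'$ of $D_A^1$ are images of $(v\oplus v')\otimes(w\oplus w')$. By Theorem 1, some $x\in D_A^1[h]$ therefore satisfies $Z_x\subseteq Z_{x'}$ for all $x'$.

Applying the addition maps $W_n\oplus W_n\to W_n$ now gives $D_A^1+Z_x\subseteq V$. In particular $Z_x\ne V$. Otherwise $V$ would be stable under adding rank-one tensors, and would be the whole space.

We claim that, for $u\in(\mathbb C^I)^{\otimes N}$,

$$\lim_{s\downarrow0}s^{-2}\,\delta_{V[h+I]}(x+su)=\delta_{Z_x[I]}(u). \tag{7}$$

The upper bound holds because $x+sz\in V$ for all $z\in Z_x$. For the lower bound, let $x+sv_s$ be a nearest point to $x+su$. Since $x\in V$, the tensors $v_s$ are bounded. Let $v$ be any of their limit points. In each mode, apply the map that fixes $\mathbb C^h$ and multiplies $\mathbb C^I$ by $s^{-1/N}$. The images of $x+sv_s$ tend along a subsequence to $x+z$, where $z$ is the component of $v$ in $(\mathbb C^I)^{\otimes N}$. Hence $z\in Z_x[I]$ and $\|u-z\|\le\|u-v\|$, which proves (7).

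Write $Z_x$ as an irredundant finite union of irreducible models. One of them contains $V'[I]$ for infinitely many $I$, and therefore contains $V'$. Call it $Z$. Then $V=D_A^1+Z$.

For large $I$, irredundancy gives a point of $Z[I]$ outside the other members of the union. Near that point, $\delta_{Z_x[I]}=\delta_{Z[I]}$. Equation (7), Lemma 3 and Proposition 5(a) give $\mu(V[h+I])\ge\mu(Z[I])$. ∎

**4.4. The dichotomy.**

THEOREM 10. *Let $V$ be an irreducible model. Exactly one of the following holds.*

*(i) $V$ is a matrix model, and one SVD of an unfolding solves (1).*

*(ii) There is $I_0$ such that, for every $I$, a finite algorithm of size less than $2^{I-I_0}$ solves (1) for $V[I]$ only on a set of measure zero.*

*Proof.* The cases exclude each other, since unfoldings have size polynomial in $I$. By Proposition 5(b), it suffices to prove that an irreducible model is either a matrix model or hard. Suppose not, and use Theorem 1 to choose a minimal counterexample $V$.

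Take $h$ and a smooth $B$ as in Theorem 2. Apply subsection 4.1 to $V[h+k]$ and $x_0\in B$, with $U_n=\mathbb C^h$ and $W_n=\mathbb C^k$. The inclusion $V[h+k]\subseteq V[h+k+1]$ has the coordinate projection as a retraction. Hence the spaces $T_A$, the coefficients $c_\pi$ and the depth do not depend on $k\ge1$. Choose $x_0\in B$ of least depth $d$, so that its depth is steady.

The chart is Zariski dense in $V[h+k]$, and $\Pi$ maps this variety onto $V[k]$. Thus $V[k]$ is the Zariski closure of the values of (5). By analytic continuation, we may let $y_\emptyset$ range over a fixed small ball and leave the other $y_A$ unrestricted.

If $d=\infty$, then $V$ is the zero model. If $d=1$, the differential of (5) is surjective, so $V$ is the whole space. If $3\le d<\infty$, then $V$ is hard by Proposition 7. Hence $d=2$.

So $c_{\{A,A^c\}}(0)\ne0$ for some $A$. Choose bases of $T_A$ and $T_{A^c}$ on whose first vectors this form is nonzero. Let $v\in W_A$ and $w\in W_{A^c}$ be the corresponding components of $y_A$ and $y_{A^c}$. Then (5) reads

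$$\gamma\,v\otimes w+v\otimes w_0+v_0\otimes w+z=\gamma\Big(v+\frac{v_0}{\gamma}\Big)\otimes\Big(w+\frac{w_0}{\gamma}\Big)+\Big(z-\frac{v_0\otimes w_0}{\gamma}\Big).$$

Here $\gamma=\gamma(y_\emptyset)\ne0$ after shrinking the ball, and $v_0,w_0,z$ do not involve $v$ or $w$. Let $V'$ be the Zariski closure of the values of the last bracket. It is a model, because the formula commutes with linear maps on the modes. It is irreducible, because its parameters form a connected complex manifold. We obtain $V=D_A^1+V'$.

Lemma 9 gives a proper irreducible submodel $Z\supseteq V'$ that is not hard. By minimality, $Z=D_{A'}^r$ with $r<\infty$. Thus

$$V=D_A^1+D_{A'}^r.$$

Since $V$ is not a matrix model, $r\ge1$ and $A'\notin\{A,A^c\}$.

Suppose that $r\ge2$. Apply Lemma 9 and minimality again, now to $V=D_{A'}^1+(D_A^1+D_{A'}^{r-1})$. Some $D_C^{r'}$ with $r'<\infty$ then contains both $D_A^1$ and $D_{A'}^1$. But the $C$-unfoldings of $D_A^1$ have unbounded rank unless $C\in\{A,A^c\}$, since otherwise $C$ splits $A$ or $A^c$. The same holds for $A'$, which is a contradiction.

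Hence $r=1$, and $V$ is hard by Proposition 8. This contradicts the choice of $V$. ∎

## 5. Low-mrank approximation and decomposition in rank-$(1,L,L)$ terms.

**5.1. Explicit lower bounds.** When at least three modes are compressed, Theorems 1 and 2 are not needed, and the constants become explicit.

COROLLARY 11. *Let $V\ne\{0\}$ be an irreducible variety in $\bigotimes_n\mathbb C^{I_n}$, invariant under changes of basis in all modes. Let $k\ge4$ be even. Suppose that, for $d\ge3$ modes $n$, all tensors of $V$ have mode-$n$ rank at most $I_n-k$. Then $\mu(V)\ge(d-1)^k$.*

*Proof.* Let $S$ be the set of these modes. Choose a smooth point $x_0$ at which all modal ranks are maximal. Let $U_n$ be its mode-$n$ subspace for $n\in S$, and let $U_n=\mathbb C^{I_n}$ otherwise. The modal subspaces of a nearby $x\in V$ are graphs of maps $\xi_n:U_n\to W_n$. Hence

$$x=\Big(\bigotimes_{n\in S}(\mathbf I+\xi_n)\Big)\,x_U,\qquad x_U\in V\cap U_{\mathbb N_N}. \tag{8}$$

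The $\xi_n$ are holomorphic in $x$ and vanish on $V\cap U_{\mathbb N_N}$, and $\Pi x=(\bigotimes_{n\in S}\xi_n)x_U$. The depth is thus at least $d$ at $x_0$ and at nearby points of $V\cap U_{\mathbb N_N}$. It equals $d$ at $x_0$, because the $\xi_n$ can be chosen freely and $x_0\ne0$. Proposition 7 applies. ∎

The exponent also grows with the rank.

THEOREM 12. *Let $V\subseteq\mathbb C^{I\times I\times I}$ be the closure of the sums of $R$ rank-$(1,L,L)$ terms. Alternatively, let $L=1$ and let $V$ be the set of tensors of mrank at most $(R,R,R)$. If $R\ge3$ and $k=I-RL\ge3$, then*

$$\log_2\mu(V)\ge3\lfloor R/3\rfloor\lfloor k/3\rfloor.$$

*Proof.* We use correlations among the blocks to pass values from one block to the next.

Put $R'=3\lfloor R/3\rfloor$, and read the first $R'$ block indices cyclically. Let $\mathbf S$ be the cyclic shift of order $R'$. Let $\boldsymbol\Gamma$ be the multiple of $(\mathbf I+\epsilon(\mathbf S+\mathbf S^T))^{-1}$ with unit diagonal, extended by the identity to order $R$. For small $\epsilon>0$, the matrix $2\boldsymbol\Gamma-\mathbf I$ is positive definite.

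Choose bases $(a_j)$, $(b_j)$ and $(c_j)$ of $\mathbb R^R$ with respective Gram matrices $\mathbf I$, $(\mathbf I+\mathbf 1\mathbf 1^T)/2$ and $2\boldsymbol\Gamma-\mathbf I$. With $\boxtimes$ denoting the Kronecker product, put

$$\mathbf B_j=b_j\boxtimes\mathbf I_L,\qquad \mathbf C_j=c_j\boxtimes\mathbf I_L,\qquad x_0=\sum_{j=1}^Ra_j\otimes(\mathbf B_j\mathbf C_j^T),$$

and pad $x_0$ with zeros. Its mrank is $(R,RL,RL)$. It is a smooth point of $V$: its orbit is dense in the BTD case, and (8) is a chart in the LMA case.

In the chart (8), use the coordinates $\xi_1a_j$, $\xi_2\mathbf B_j$ and $\xi_3\mathbf C_j$, together with coordinates for $x_U$ that are orthonormal at $x_0$. Let $f_{wj}$ be the $w$th entry of $\xi_1a_j$. Let $g_{wj}$ and $h_{wj}$ be the $w$th entries of the first columns of $\xi_2\mathbf B_j$ and $\xi_3\mathbf C_j$. The matrices $\mathbf B_j\mathbf C_j^T$ have Gram matrix $L\boldsymbol\Gamma$. So $\mathbf H$ acts as $L\boldsymbol\Gamma$ on each vector $(f_{wj})_j$, and as the identity on all other coordinates.

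The component of (8) in $W_1\otimes W_2\otimes W_3$ shows that $\mathcal P_3$ contains

$$q_w=\sum_jf_{wj}\big[(\xi_2\mathbf B_j)(\xi_3\mathbf C_j)^T\big]_{ww}.$$

The component in $W_1\otimes W_2\otimes U_3$ has leading term $\sum_j\xi_1a_j\otimes(\xi_2\mathbf B_j)\mathbf C_j^T$. Since $[\mathbf C_1\cdots\mathbf C_R]$ is invertible, $\mathcal P_2$ contains every $f_{wj}g_{w'j}$. Likewise, it contains every $f_{wj}h_{w'j}$.

Call $(w,j)$ *active* if $1\le w\le3\lfloor k/3\rfloor$, $1\le j\le R'$ and $w\equiv j\pmod 3$. Each $j\le R'$ occurs in $\lfloor k/3\rfloor$ active pairs. We can therefore choose a single cycle $\sigma$ through all active pairs that always increases $j$ by one. Fix an active pair $o$ and a small $\alpha>0$, and take

$$p=\alpha\sum_{w=1}^kq_w,\qquad p'=\alpha\sum_{(w,j)\text{ active}}f'_{w,j+1}\big(g'_{\sigma(w,j)}+h'_{\sigma(w,j)}\big)+b\,(g'_o+h'_o).$$

We seek a solution of (4) in which the only nonzero coordinates of $y$ are $g_v=h_v=t_v$ for active $v$, and the only nonzero coordinates of $y'$ are the $f'_{wj}$. Put $t_v=0$ for inactive $v$. The first equation of (4) becomes

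$$f'_{wl}=\frac\alpha L\sum_j[\boldsymbol\Gamma^{-1}]_{lj}\,t_{wj}^2.$$

If $(w,j)$ is active, then $(w,j+1)$ and $(w,j+2)$ are not. The matrix $\boldsymbol\Gamma^{-1}$ is cyclically tridiagonal, so $f'_{w,j+1}$ is a fixed nonzero multiple of $t_{wj}^2$.

The second equation of (4) is then $t_{\sigma(v)}=\kappa t_v^2$ for a constant $\kappa\ne0$, with $b$ added when $\sigma(v)=o$. Going round the cycle gives (2) with $\log_2D=R'\lfloor k/3\rfloor$. Lemmas 6, 3(b) and 4 complete the proof. ∎

As an illustration, consider scenarios 1 and 12 of [10, Table 2]. An exact finite algorithm for rank-$(1,2,2)$ approximation of $40\times80\times200$ tensors has size at least $2^{38}$. For rank-$(50,50,50)$ approximation of $200\times200\times200$ tensors, it has size at least $2^{2400}$.

**5.2. Upper bound.**

PROPOSITION 13. *Let $V$ be the set of tensors of mrank at most $(R_1,\dots,R_N)$, and let $g=\sum_nR_n(I_n-R_n)>0$. Then $F_V$ has degree at most $m_0=(3N-1)^{2g}$ in $t$, and a finite algorithm of size $m_0$ solves (1) for almost every input.*

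*Proof.* We have

$$\delta_V(u)=\min\ \|u\|^2-\big\langle u,(\mathbf P_1\otimes\cdots\otimes\mathbf P_N)u\big\rangle,$$

where $\mathbf P_n$ ranges over the orthogonal projectors of rank $R_n$. After permuting coordinates, a minimizer lies in the chart of idempotents

$$\mathbf P_n=\begin{bmatrix}\mathbf I\\\mathbf Y_n\end{bmatrix}\begin{bmatrix}\mathbf I-\mathbf Z_n\mathbf Y_n&\mathbf Z_n\end{bmatrix}.$$

In this chart, the cost is a polynomial of degree at most $3N$ in $2g$ variables. The minimizer is a complex critical point of it. Indeed, the orthogonal projectors are the fixed points of the antiholomorphic involution $\mathbf P\mapsto\mathbf P^H$, so their real tangent space spans the complex one.

By Bézout's inequality, the critical set has at most $m_0$ irreducible components, and the cost is constant on each. Take $K$ and a generic $u$ as in Proposition 5. All conjugates of $\delta_V(u)$ over $K(\operatorname{Re}u,\operatorname{Im}u)$ are critical values. This bounds the degree of $F_V$.

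The algorithm extracts the roots of $F_V(u,\cdot)$. It identifies $\delta_V(u)$ among them by finitely many sign tests, which is possible because the graph of $\delta_V$ is semialgebraic. Outside the zero set of the discriminant and leading coefficient of $F_V$, the function $\delta_V$ is analytic. There the nearest point is $u-\frac12\nabla\delta_V(u)$, which is obtained by implicit differentiation. ∎

For rank-$(R,R,R)$ approximation of $I\times I\times I$ tensors with $3\le R\le I-3$, let $m^\star$ be the least size of a finite algorithm that succeeds almost everywhere. Proposition 5, Theorem 12 and Proposition 13 give

$$3\lfloor R/3\rfloor\lfloor(I-R)/3\rfloor\le\log_2m^\star\le18R(I-R).$$

**5.3. Discussion on deflation.** The analysis of deflation in [10, Proposition 8] assumes that each one-block approximation is optimal. Even under this assumption, finitely many steps need not suffice.

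COROLLARY 14. *Fix $L\ge1$ and $R\ge36L+21$, and let $I$ be sufficiently large. Give a finite algorithm of size $2^I$ an oracle that returns the best rank-$(1,L,L)$ approximation of any $I\times I\times I$ tensor for which this approximation is unique. For almost every input, the algorithm does not return a best approximation by a sum of $R$ rank-$(1,L,L)$ terms.*

*Proof.* Put $m_1=2^{6(2L+1)I}$. By the proof of Proposition 13, outside a proper real algebraic set, each coordinate of the best one-block approximation is a root of a fixed nonzero polynomial $Q(u,t)$ of degree at most $m_1$ in $t$. Add the coefficients of these polynomials to the constants of the algorithm.

Let $u_0$ be an input to the oracle. Choose a rational direction $w$ such that $u_0+w$ is outside the exceptional set and $Q(u_0+w,\cdot)\ne0$. By uniqueness, the best approximations of $u_0+sw$ converge to that of $u_0$ as $s\downarrow0$. Divide $Q(u_0+sw,t)$ by its highest power of $s$, and set $s=0$. This shows that each coordinate returned by the oracle has degree at most $m_1$ over the field already generated.

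The proof of Proposition 5(b) therefore applies with $m=m_1$. For the $R$-block variety $V$, Theorem 12 gives

$$\log_2\mu(V)\ge(12L+7)(I-RL-2).$$

For large $I$ this exceeds $\log_2m_1=(12L+6)I$. ∎

## 6. Conclusion.

Among irreducible models of complex tensors, best approximation by finitely many eigenvalue problems of subexponential size is possible exactly for rank bounds on one unfolding. For every other model in large dimension, such an algorithm is strictly suboptimal on almost every input. The suboptimality of the truncated higher-order SVD, SeROAP and SeLRAP therefore cannot be removed by adding stages. For rank-$(R,R,R)$ approximation, the exponent of the required size is determined up to a constant factor.

These results concern exact solutions. They do not restrict quasi-optimal algorithms or the convergence of iterative ones. We have not treated the classification of real models, and our proof does not give $I_0$ explicitly in general. It also remains open whether Corollary 14 holds for every $R\ge2$.

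## REFERENCES

[1] C. BAJAJ, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988), pp. 177–191.

[2] M. J. BANNISTER, W. E. DEVANNY, D. EPPSTEIN, AND M. T. GOODRICH, *The Galois complexity of graph drawing: why numerical solutions are ubiquitous for force-directed, spectral, and circle packing drawings*, J. Graph Algorithms Appl., 19 (2015), pp. 619–656.

[3] A. BIK, J. DRAISMA, R. H. EGGERMONT, AND A. SNOWDEN, *The geometry of polynomial representations*, Int. Math. Res. Not., (2023), pp. 14131–14195.

[4] A. P. DA SILVA, P. COMON, AND A. L. F. DE ALMEIDA, *A finite algorithm to compute rank-1 tensor approximations*, IEEE Signal Process. Lett., 23 (2016), pp. 959–963.

[5] L. DE LATHAUWER, B. DE MOOR, AND J. VANDEWALLE, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

[6] V. DE SILVA AND L.-H. LIM, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

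[7] J. DRAISMA, *Topological Noetherianity of polynomial functors*, J. Amer. Math. Soc., 32 (2019), pp. 691–707.

[8] J. DRAISMA, E. HOROBEŢ, G. OTTAVIANI, B. STURMFELS, AND R. R. THOMAS, *The Euclidean distance degree of an algebraic variety*, Found. Comput. Math., 16 (2016), pp. 99–149.

[9] S. FRIEDLAND AND G. OTTAVIANI, *The number of singular vector tuples and uniqueness of best rank-one approximation of tensors*, Found. Comput. Math., 14 (2014), pp. 1209–1242.

[10] J. H. DE M. GOULART AND P. COMON, *Non-iterative low-multilinear-rank tensor approximation with application to decomposition in rank-$(1,L,L)$ terms*, preprint, 2017.

[11] P. GRIFFITHS AND J. HARRIS, *Algebraic geometry and local differential geometry*, Ann. Sci. École Norm. Sup., 12 (1979), pp. 355–452.

[12] C. J. HILLAR AND L.-H. LIM, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

[13] T. G. KOLDA, *A counterexample to the possibility of an extension of the Eckart–Young low-rank approximation theorem for the orthogonal rank tensor decomposition*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 762–767.

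[14] G. OTTAVIANI AND L. SODOMACO, *The distance function from a real algebraic variety*, Comput. Aided Geom. Design, 82 (2020), article 101927.

[15] Y. QI, M. MICHAŁEK, AND L.-H. LIM, *Complex best $r$-term approximations almost always exist in finite dimensions*, Appl. Comput. Harmon. Anal., 49 (2020), pp. 180–207.

[16] J.-P. SERRE, *Topics in Galois Theory*, Jones and Bartlett, 1992.

[17] N. VANNIEUWENHOVEN, J. NICAISE, R. VANDEBRIL, AND K. MEERBERGEN, *On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 886–903.

[18] N. VANNIEUWENHOVEN, R. VANDEBRIL, AND K. MEERBERGEN, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.

[19] H. WHITNEY, *Complex Analytic Varieties*, Addison-Wesley, 1972.

*Correction to the proof of Proposition 8.* The last of the $k+1$ matrices added to $\mathbf K$ should have coefficient $+2b$, not $-2b$, because $[\mathbf I-\mathbf P]_{01}=-f'_1$ and $[\mathbf I-\mathbf Q]_{01}=-g'_1$. The cost and equations displayed after it are those for $+2b$. No statement is affected.
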